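# Fully Dynamic Embedding into ℓ_p Spaces in Polylogarithmic Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Embedding a graph into ℓ_p replaces shortest-path distances by distances between short vectors. We study how quickly such an embedding can be maintained while edges are inserted and deleted. Banihashem et al. (2025) obtained expected distortion $O(\log n)^{2q}O(\log(nW))^{q-1}$ with update time $m^{1/q+o(1)}$, but no choice of $q$ brings their update time below $2^{\sqrt{\log n}}$. We give an algorithm whose overhead does not grow with $q$. For polynomial weights, it achieves **polylogarithmic update and query time with expected distortion $n^{o(1)}$**. It also lowers the earlier distortion bound for every $q\ge 2$ and answers queries in $O(\log^2 n)$ time. As byproducts, we obtain a fully dynamic probabilistic tree embedding and a fully dynamic distance oracle with subpolynomial stretch and polylogarithmic update time. To our knowledge, neither was known.

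## 1. Introduction

Metric embeddings let us apply geometric tools, such as similarity search and clustering, to data that arrives as a network. The theoretical problem is to map a metric into a simple target space while changing distances by a small factor, called the *distortion*. For static inputs the answer is known. Distortion $O(\log n)$ is achievable for ℓ_p (Bourgain, 1985; Linial et al., 1995) and, in expectation, for random trees (Bartal, 1996; Fakcharoenphol et al., 2004).

When the graph changes, the time needed to repair the embedding matters as well. Forster & Goranci (2019) and Chechik & Zhang (2020) maintained spanning trees of low average stretch. Forster et al. (2021) gave the first fully dynamic tree embedding with an expected stretch guarantee for every pair.

For ℓ_p targets, Banihashem et al. (2024) handled weight increases. Banihashem et al. (2025) then gave the first fully dynamic algorithm, with expected distortion $O(\log n)^{2q}O(\log(nW))^{q-1}$, update time $m^{1/q+o(1)}$ and query time $O(q\log n\log(nW))$. Vectors are computed on demand, which they show to be necessary.

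Their algorithm runs the tree embedding of Forster et al. (2021). With its dependence on $q$ written out, the update time of that structure is $m^{1/q+o(1)}\cdot O(\log(nW))^{4q-3}$. For $m\ge n$, this bound is $2^{\Omega(\sqrt{\log n\log\log n})}$ for every $q$. The reason is that the structure has $q$ levels, and each level turns one update into many. Known fully dynamic distance oracles also have superpolylogarithmic update bounds (Forster et al., 2023; Haeupler et al., 2024; Kyng et al., 2024). In contrast, connectivity has long been maintainable in polylogarithmic time (Holm et al., 2001).

In this paper, we show that polylogarithmic time is enough to maintain the whole metric up to a subpolynomial factor.

### 1.1. Our Results

We use the model of Banihashem et al. (2025). The graph has $n$ vertices, at most $m$ edges and weights in $\{1,\dots,W\}$, and the adversary is oblivious. In the distortion guarantee, vertices in different components have distance $W'\ge nW$. Put

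$$\alpha_q=\frac{\log n}{q}\,\big(\log\log(nW)\big)^4 .$$

**Theorem 1.1.** *Let $G=(V,E)$ be a weighted undirected graph subject to edge insertions and deletions. For every integer $1\le q\le\log n$ and every $p\in[1,\infty]$, Algorithm 1 maintains a random map $\rho:V\to\mathbb R^{O(\log n)}$ with the following guarantees. No hidden constant depends on $q$ or $p$.*

- ***Expected distortion and non-contractivity.*** *At any fixed time and for all distinct $u,v$,*
$$1\le\frac{\mathbb E\,\|\rho(u)-\rho(v)\|_p}{d_G(u,v)}\le O(\alpha_q)^{2q}\sqrt{\log n}.$$
*With high probability, $\|\rho(u)-\rho(v)\|_p\ge d_G(u,v)$ for all pairs.*
- ***Update time.*** *With high probability, the amortized update time is $m^{(1+1/\log\log n)/q}\cdot\log^{O(1)}(nW)$.*
- ***Query time.*** *Any $\rho(v)$ can be computed in $O(\log^2n)$ time.*

The main consequence comes from taking $q=\lceil\log n/\log\log n\rceil$.

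**Corollary 1.2.** *For $W\le n^{O(1)}$, an embedding into ℓ_p with expected distortion $n^{O(\log\log\log n/\log\log n)}=n^{o(1)}$ can be maintained with polylogarithmic amortized update time and $O(\log^2n)$ query time.*

For polynomial weights, the bounds compare as follows.

| | Expected distortion | Update time | Query time |
|---|---|---|---|
| Banihashem et al. (2025) | $O(\log n)^{3q-1}$ | $m^{1/q+o(1)}(\log n)^{O(q)}$ | $O(q\log^2n)$ |
| Theorem 1.1 | $O(\alpha_q)^{2q}\sqrt{\log n}$ | $m^{(1+o(1))/q}(\log n)^{O(1)}$ | $O(\log^2n)$ |
| Corollary 1.2 | $n^{o(1)}$ | $(\log n)^{O(1)}$ | $O(\log^2n)$ |

For constant $q$, the distortion falls from $O(\log n)^{3q-1}$ to $(\log n)^{2q+1/2+o(1)}$. We do not claim that this is best possible. The main gain is for large $q$, where the update times were previously out of reach.

The embedding is computed from a forest that is of independent interest.

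**Theorem 1.3.** *Within the update time of Theorem 1.1, one can explicitly maintain a random weighted forest $T$ on $V$ with the same components as $G$. It always satisfies $d_T\ge d_G$. At any fixed time, $\mathbb E\,d_T(u,v)\le O(\alpha_q)^{2q}d_G(u,v)$ for all connected $u,v$.*

For polynomial weights, this yields an $n^{o(1)}$-approximate distance oracle with polylogarithmic update and query time (Section B.2).

### 1.2. Overview of Techniques

**Recap of dynamic hierarchies.** We maintain graphs $G=H_0,H_1,\dots,H_L$ on $V$. The number of independent cycles drops by a factor $B$ at each level, so $H_L$ is a forest. Polylogarithmic time requires polylogarithmic $B$, and hence $L=\Omega(\log n/\log\log n)$. With this many levels, we cannot afford even to double the number of updates at each one.

**Keeping updates from multiplying.** We follow a principle that Meierhans & Probst Gutenberg (2025) used for connectivity. A level forwards insertions unchanged, and it repairs a deletion by making insertions. Deletions then do not multiply, and insertions accumulate only additively.

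For distances, the standard implementation of a level has two logarithmic losses. One comes from a low-stretch tree, and the other from a spanner that reconnects the tree after deletions. Since $(\log n)^L$ is polynomial in $n$, we must avoid both.

**The tree loss.** A level need not remove every cycle, so it may mark about a $1/B$ fraction of its vertices and leave their connections for later. We split the graph into cells of size polynomial in $B\log(nW)$ and compute low-stretch trees only inside cells. For polylogarithmic $B$, the loss is polynomial in $\log\log n$.

**The spanner loss.** In a dense graph of high girth, discarding an edge forces a long detour. This happens, however, only where balls grow quickly. There a very sparse random set of *hubs* is within a few hops, and we replace the long part of the detour by new *shortcut* edges at the hubs.

Shortcuts violate the principle above, because they may have to be deleted. But they are so rare that their deletions are negligible. They are also rare enough for the next $\log\log n$ levels to carry them without changing them. A shortcut thus pays a factor $\log n$ once, and recovers it by skipping the losses of those levels. This accounting is what makes the distortion subpolynomial.

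**From the forest to ℓ_p.** Like Banihashem et al. (2025), we sum randomly perturbed weights along the path to the root. Our forest need not be shallow or edge dominant, as theirs is. We therefore use one random sign per heavy path, in the spirit of the path decompositions of Linial et al. (1998).

## 2. Preliminaries

**Notation.** Logarithms are in base 2, and $\Lambda=\lceil\log(nW)\rceil$. The notation $\tilde O$ hides a fixed power of $\Lambda$. We assume that $n$ exceeds a sufficiently large constant. The input graph is simple, while auxiliary graphs may have parallel edges. Except in the distortion guarantee for $\rho$, disconnected vertices are at distance $\infty$.

The *cycle rank* of a graph is the number of edges outside a maximal spanning forest. For a forest $F$ and a vertex set $R$, the distance after contracting $R$ is

$$d_{F/R}(u,v)=\min\{d_F(u,v),\ d_F(u,R)+d_F(v,R)\}.$$

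**Dynamic model.** The graph starts empty, and we allow $\tilde O(n)$ initialization time. The update sequence is fixed in advance and has polynomial length. We assume that $m$ is known; otherwise we double a guess and reinsert all edges whenever it is exceeded. Arithmetic and sampling a real number take unit time. *With high probability* means with probability at least $1-n^{-a}$, for an arbitrarily large constant $a$.

**Tools.** We use the following published results.

- **(T1)** A spanning forest, or a minimum spanning forest, of a fully dynamic graph can be maintained deterministically in polylogarithmic amortized time, with $O(1)$ forest changes per update (Holm et al., 2001).
- **(T2)** Dynamic trees support linking, cutting, rerooting, lowest common ancestors, component minima, and sums, searches and label assignments on paths in polylogarithmic time (Sleator & Tarjan, 1983; Alstrup et al., 2005). Sleator and Tarjan's partition by size maintains the heavy paths. A path to the root meets at most $\log n+1$ heavy paths. The top of a vertex's heavy path, and the distance to it, can be found in $O(\log n)$ time.
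- **(T3)** Given a connected graph with $N$ vertices, $M$ edges and positive lengths $\ell$, one can compute in $\tilde O(M)$ time a spanning tree $T$ with $\sum_{(u,v)\in E}d_T(u,v)/\ell(u,v)=O(M\log N\log\log N)$. Its radius is at most a constant times that of the graph (Abraham & Neiman, 2019).

## 3. Fully Dynamic Embedding

Each level of the algorithm uses a decremental structure of the following kind.

**Definition 3.1** (thinning)**.** Let $H$ be a graph on $V$ undergoing edge deletions. A *thinning* of $H$ consists of a set $Y\subseteq E(H)$ of *withheld* edges and a set $X$ of new weighted edges on $V$, called *shortcuts*.

The set $Y$ is first chosen so that $H\setminus Y$ is a forest. Afterwards edges can only leave $Y$, by being deleted or by being *released*. Shortcuts may be created and removed, but each must weigh at least the current distance in $H$ between its endpoints. Releases and shortcuts may occur before the first deletion.

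**Lemma 3.2.** *Let $H$ have cycle rank $\mu$ and integer weights in $[1,nW]$, and be stored as in Lemma B.1. Let $b\ge4$, $K\ge2$ and $1\le k\le\Lambda$ be integers with $b,K,\mu\le(nW)^{O(1)}$, and put $\nu=K\Lambda^7$. For any deletion sequence fixed in advance, we can maintain a thinning with the following properties, apart from a failure event of probability $(nW)^{-a}$.*

1. *For every $d\ge0$, at most $\nu(d+\mu/b)$ edges are released during initialization and the first $d$ deletions.*
2. *At most $\nu\mu/K^k$ shortcuts are ever created. If $K^k>n$, none is created.*
3. *Initialization and $d$ deletions take $\tilde O(1+d+\mu(b+K))$ time.*
4. *Fix a time and an edge $e$ of the current $H$. Its endpoints are joined by a walk in $(H\setminus Y)\cup X$ whose edges from $H$ weigh at most $\lambda_e$ in total, and whose shortcuts weigh at most $\lambda_e\log n$ in total. Here $\lambda_e\ge0$ is a random variable whose unconditional expectation is at most $\sigma w(e)$, where $\sigma=O(k\log b\log\log b)$.*

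We prove the lemma in Section C.

**Parameters.** Set

$$L=2q,\quad B=\max\{2,\lceil m^{1/L}\rceil\},\quad J=\lceil\log\log n\rceil,\quad K=\lceil\Lambda B^{1/J}\rceil,$$

$$k=J(J+1)+19,\quad \nu=K\Lambda^7,\quad \omega=L\nu,\quad b=4BL\nu.$$

Let $\theta_j=B^{L-j}$ for all $j\ge0$, including $j>L$. Since $8L\omega\nu=8L^2K^2\Lambda^{14}\le K^{19}$, we have

$$K^k\ge8L\omega\nu B^{J+1}.\tag{1}$$

**Levels.** Let $H_0=G$. For $1\le j\le L$, level $j$ maintains a thinning $(Y_j,X_j)$ and outputs

$$H_j=(H_{j-1}\setminus Y_j)\cup X_j.$$

Shortcut weights larger than $nW$ are lowered to $nW$ in $H_j$. Set $t(e)=0$ for edges of $G$, and $t(e)=i+J$ for a shortcut created by level $i$. An edge is *frozen* at level $j$ if $t(e)\ge j$.

Level $j$ works in phases. At the start of a phase, its *base graph* consists of the edges of $H_{j-1}$ that are not frozen at level $j$. It runs Lemma 3.2 on the base graph with fresh random bits, and reports deletions of base edges to that structure. Frozen edges, and edges inserted during the phase, are copied to $H_j$ for as long as they exist in $H_{j-1}$. To make restarts fast, the unfrozen edges of $H_{j-1}$ are always stored as in Lemma B.1.

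The *load* of a sequence of changes is its number of insertions plus $\omega$ times its number of deletions. Level $j$ restarts when the load received in its current phase reaches $\theta_j$, or when level $j-1$ restarts. In particular, its input and its restart times depend only on the updates and on the random bits of earlier levels.

**The forest.** Give the edges of $H_L$ cost 0 and the remaining edges of $G$ cost 1. Let $T$ be a minimum-cost spanning forest of $H_L\cup G$, maintained by (T1). Distances in $T$ use the edge weights, not these costs. If $H_L$ is a forest, then $H_L\subseteq T$. This last step only guards against the failure events of Lemma 3.2.

**The embedding.** Root each tree of $T$ at its vertex of smallest index, and write $r(v)$ for the root of the tree containing $v$. Give the edge $e$ from a vertex $x$ to its parent a *color* $c(e)$, namely the top vertex of the heavy path containing $x$.

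Let $s=\Theta(\log n)$ and $\chi=2\log n+2$. Every vertex $x$ receives independent uniform vectors $\xi(x),\zeta(x)\in\{-1,1\}^s$. With $P_v$ denoting the path from $v$ to $r(v)$, define

$$\psi(v)=W'\zeta(r(v))+\sum_{e\in P_v}w(e)\,\xi(c(e)),\qquad \rho(v)=32\sqrt\chi\,s^{-1/p}\,\psi(v).\tag{2}$$

**Algorithm 1: Dynamic embedding into ℓ_p.**

```
Init():
    Sample ξ and ζ. Start every level on the empty graph.

Update(e):
    Apply the update to H_0.
    for j = 1, ..., L:
        U ← the changes made to H_{j-1} during this update
        load_j ← load_j + load(U)
        if level j-1 has just restarted, or load_j ≥ θ_j:
            Restart: discard (Y_j, X_j), start Lemma 3.2 on the
            unfrozen edges of H_{j-1}, and set load_j ← 0.
        else:
            Report the deletions of base edges in U to Lemma 3.2.
        Apply the resulting changes to H_j = (H_{j-1} \ Y_j) ∪ X_j.
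    Update T, its roots and its heavy paths.

Query(v):
    Evaluate (2), adding one vector per heavy path met by P_v.
```

## 4. Analysis

We prove Theorem 1.3 and then Theorem 1.1. Condition on the random bits of the levels before $j$ and of the earlier phases of level $j$. The base graph and the deletion sequence of the current phase are then fixed, so Lemma 3.2 applies.

Call an execution *good* if no invocation of the lemma fails. By a union bound, the execution is good with probability at least $1-\varepsilon$, where $\varepsilon$ is an arbitrarily small inverse polynomial in $nW$.

**Lemma 4.1.** *In a good execution, the following hold after every update.*

1. *The cycle rank of $H_j$ is at most $2\theta_j$.*
2. *If level $j$ has processed load $x$ since its last restart, it has emitted load at most $(1+1/L)x+\theta_j/L$ since that restart.*
3. *The graph $H_L$ is a forest, and all its edges have $t(e)<L$.*

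*Proof.* We use induction on $j$. The cycle rank of $H_0$ is at most $m\le\theta_0$.

Consider a phase of level $j$. Its base graph has cycle rank $\mu\le2B\theta_j$. The processed load satisfies $x<\theta_j$ and includes at most $x/\omega$ deletions. By Lemma 3.2, the number of released edges is at most

$$\nu\left(\frac x\omega+\frac{2B\theta_j}{b}\right)=\frac xL+\frac{\theta_j}{2L}.\tag{3}$$

By (1), the number of shortcuts created in the phase is at most

$$\frac{2\nu B\theta_j}{K^k}\le\frac{\theta_{j+J}}{4L\omega}.\tag{4}$$

Forwarded changes have load at most $x$. A release is an insertion, so it has load 1. Creating and later removing a shortcut has load at most $2\omega$. Adding these contributions proves item 2.

The graph $H_j$ is contained in the union of a forest, the edges inserted during the phase, the released edges, and the current shortcuts of levels $i$ with $j-J\le i\le j$. By (4), there are at most $\theta_j/4$ such shortcuts. Hence the cycle rank of $H_j$ is at most

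$$x+\frac xL+\frac{\theta_j}{2L}+\frac{\theta_j}4\le2\theta_j,$$

where we used $L\ge2$. This proves item 1.

For $j=L$ we have $\theta_L=1$ and therefore $x=0$. The left side above is then less than 1, so $H_L$ is a forest. Finally, if $j+J\ge L$, the bound (4) is less than 1, so level $j$ creates no shortcuts. □

**Update time.** Consider a good execution with $Q$ updates. Let $N_j$ be the number of restarts of level $j$. Let $I_j$ be the total load it emits during updates in which it does not restart. Set $N_0=0$ and $I_0=\omega Q$.

A restart of level $j$ either accompanies a restart of level $j-1$, or can be charged to $\theta_j$ units of load counted in $I_{j-1}$. No unit is charged twice. Also, the initial phase has $\mu=0$, so the term $\theta_j/L$ in Lemma 4.1 does not arise for it. Writing $a_j=N_j\theta_j$ and using $B\ge2$, we get

$$a_j\le\frac{a_{j-1}}2+I_{j-1},\qquad I_j\le\Big(1+\frac1L\Big)I_{j-1}+\frac{a_j}L.$$

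By induction,

$$a_j\le2(1+3/L)^{j-1}\omega Q,\qquad I_j\le(1+3/L)^j\omega Q.$$

Thus $a_j=O(\omega Q)$ for every $j\le L$.

A phase that follows a restart of level $j$ takes $\tilde O(\theta_jBb)$ time, including the cost of discarding it. Every change to a graph $H_j$ originates in $G$ or in some thinning. It is forwarded through at most $L\le2\Lambda$ levels and then to $T$, at polylogarithmic amortized cost each time. The total time is therefore

$$\tilde O\Big(Q+\sum_ja_jBb\Big)=\tilde O(Q\omega Bb)=\tilde O(QB^2K^2)=\tilde O\big(Q\,m^{(1+1/J)/q}\big).$$

**Query time.** A query visits $O(\log n)$ heavy paths and spends $O(\log n+s)$ time on each. This is $O(\log^2n)$ in total.

**Stretch of the forest.** Every edge $(x,y)$ of every $H_j$ has weight at least $d_G(x,y)$. This follows by induction from Definition 3.1; lowering a weight to $nW$ is harmless because finite distances in $G$ are at most $nW$. Consequently $T$ has the same components as $G$, and $d_T\ge d_G$. Moreover, all finite distances in $T$ are at most $D:=n^2W$.

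Fix a time and distinct connected vertices $u,v$. Let $A=\max\{2,2\sigma\}$. Since $k=O((\log\log n)^2)$, $\log b=O(\frac{\log n}q+\log\Lambda)$ and $\log\log b=O(\log\Lambda)$, we have $A=O(\alpha_q)$. Also, $A^J\ge\log n$.

Define the *price* of an edge of $H_j$ by

$$\phi_j(e)=w(e)\,A^{L-\max\{j,t(e)\}}.$$

The price reserves a factor $A$ for each later level that may replace the edge. Let $\Phi_j$ be the minimum of $D$ and the price of a cheapest $u$–$v$ path in $H_j$. We claim that

$$\mathbb E\,\Phi_j\le\mathbb E\,\Phi_{j-1}+\varepsilon D.\tag{5}$$

Condition as at the start of this section, which fixes $H_{j-1}$. The claim is immediate if $\Phi_{j-1}=D$. Otherwise, consider an edge $e$ of a cheapest path in $H_{j-1}$.

If $e$ is not a base edge, it is present in $H_j$ and its price has not increased. If $e$ is a base edge, then $t(e)<j$ and $\phi_{j-1}(e)=w(e)A^{L-j+1}$. Replace it by the walk from Lemma 3.2. This walk consists of base edges and of shortcuts with $t=j+J$, so its price is at most

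$$\lambda_eA^{L-j}+\lambda_e\log n\cdot A^{L-j-J}\le2\lambda_eA^{L-j}.$$

The expectation of the right side is at most $2\sigma w(e)A^{L-j}\le\phi_{j-1}(e)$. The failure event contributes at most $\varepsilon D$ to $\mathbb E\,\Phi_j$. This proves (5).

In a good execution, Lemma 4.1 shows that $H_L\subseteq T$ and that prices in $H_L$ equal weights. Hence $d_T(u,v)\le\Phi_L$. Since $\Phi_0\le A^Ld_G(u,v)$,

$$\mathbb E\,d_T(u,v)\le A^Ld_G(u,v)+(L+1)\varepsilon D\le2A^Ld_G(u,v).\tag{6}$$

This completes the proof of Theorem 1.3.

**Upper bound on expected distance.** Assume that $u$ and $v$ are connected; Section B.1 treats the other case. Condition on $T$, which is independent of $\xi$ and $\zeta$.

The edges of one color lie on a single path toward the root. Thus no color occurs in both branches below the lowest common ancestor of $u$ and $v$. It follows that

$$\psi(u)-\psi(v)=\sum_c\gamma_c\,\xi(c),\qquad\sum_c|\gamma_c|=d_T(u,v),\tag{7}$$

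with at most $\chi$ nonzero coefficients $\gamma_c$. Each coordinate of (7) has absolute value at most $d_T(u,v)$. Hence $\|\rho(u)-\rho(v)\|_p\le32\sqrt\chi\,d_T(u,v)$, and (6) gives the upper bound in Theorem 1.1.

**Non-contractivity and lower bound on expected distance.** Let $Z$ be one coordinate of (7). By Cauchy–Schwarz, $\mathbb EZ^2\ge d_G(u,v)^2/\chi$. A weighted sum of independent signs satisfies $\mathbb EZ^4\le3(\mathbb EZ^2)^2$, so the Paley–Zygmund inequality gives

$$\Pr\Big[|Z|\ge\frac{d_G(u,v)}{2\sqrt\chi}\Big]\ge\frac3{16}.$$

The coordinates are independent. With probability $1-e^{-\Omega(s)}$, at least $s/8$ of them are this large, and then

$$\|\rho(u)-\rho(v)\|_p\ge16\cdot8^{-1/p}d_G(u,v)\ge2d_G(u,v).$$

A union bound over pairs and times proves non-contractivity. The last inequality holds with probability at least $1/2$, so also $\mathbb E\|\rho(u)-\rho(v)\|_p\ge d_G(u,v)$. This proves Theorem 1.1. □

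## 5. Conclusion

We showed that a fully dynamic graph can be embedded into ℓ_p, or into a forest, with subpolynomial expected distortion and polylogarithmic time per operation. As in Banihashem et al. (2025), the update time is amortized, the adversary is oblivious, and the upper bound on distances holds in expectation. We leave open whether these restrictions can be removed in polylogarithmic time, and how small the distortion can be at that speed.

## A. Further Related Work

**Static spanning trees.** Hajiaghayi (2026) gives a polynomial-time construction of spanning trees with expected stretch $O(\log n)$. We use Abraham & Neiman (2019) because we need near-linear time.

**Partially dynamic embeddings.** Dorkofikis & Probst Gutenberg (2026) maintain tree embeddings of stretch $O(\log n)$ in $m^{1+o(1)}$ total time, under insertions only or deletions only. Using such a structure in the reduction of Forster et al. (2021) may give better distortion than ours for constant $q$. It would retain both the $m^{o(1)}$ overhead and the multiplication of updates across levels.

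**Dynamic distance oracles.** Haeupler et al. (2024) obtain approximation $2^{\mathrm{poly}(1/\epsilon)}$ in update time $O(n^\epsilon)$, for $\epsilon\ge1/\log^cn$ and a small constant $c$. Kyng et al. (2024) obtain subpolynomial approximation in update time $\exp(O(\log^{20/21}n\log\log n))$. Both are slower than our oracle, but they are deterministic and have worst-case bounds.

**Hierarchies of forests.** Removing most of a graph with a forest and recursing on the rest is the approach of Mądry (2010) and, dynamically, of Chen et al. (2022). Meierhans & Probst Gutenberg (2025) and Meierhans et al. (2026) implement it with polylogarithmic overhead for connectivity and related problems. Their hierarchies are the closest to ours, but they do not preserve distances.

## B. Omitted Proofs

### B.1. Distortion Across Different Components

Suppose that $r(u)\ne r(v)$. Each coordinate $Z$ of $\psi(u)-\psi(v)$ is a weighted sum of independent signs, two of which have weight $W'$. Thus $\mathbb EZ^2\ge W'^2$, and the lower bound argument of Section 4 applies unchanged.

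For the upper bound, $|Z|\le2W'+d_T(u,r(u))+d_T(v,r(v))$ in every coordinate. The roots are determined by $G$. By (6), the right side has expectation at most $2W'+4A^LnW=O(A^L)W'$, as required.

### B.2. Distance Oracles

Let $W\le n^{O(1)}$ and choose $q$ as in Corollary 1.2. Maintain $O(\log n)$ independent copies of $T$, and answer a query $(u,v)$ with the smallest of their distances, computed by (T2). The answer is never less than $d_G(u,v)$. By (6) and Markov's inequality, each copy gives at most $4A^Ld_G(u,v)$ with probability at least $1/2$. With high probability, all answers are therefore within a factor $4A^L=n^{o(1)}$ of the true distance.

### B.3. Extracting the Kernel

Let $H$ have cycle rank $\mu$, and fix a maximal spanning forest. Call the endpoints of the other $\mu$ edges *terminals*. Take the union of all forest paths between terminals, split it into paths at terminals and branching vertices, and replace each path by one edge of the same length. Together with the $\mu$ non-forest edges, this forms the *kernel* $\widehat H$.

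The kernel has at most $4\mu$ vertices and $5\mu$ edges. Each kernel edge $f$ represents a path $P_f$ of $H$ with length $\ell(f)$. These paths are internally disjoint, and every cycle of $H$ is the expansion of a cycle of $\widehat H$. This compression is standard; see, for example, Holm et al. (2001).

**Lemma B.1.** *A fully dynamic graph can be stored with $\tilde O(1)$ amortized update time so that its current kernel can be extracted in $\tilde O(\mu+1)$ time. Within the same time, we can sample an edge from each $P_f$ with probability proportional to its weight. Until the next extraction, we can find the path $P_f$ that contained a given edge, if any, in $\tilde O(1)$ time.*

*Proof.* Maintain a spanning forest by (T1), together with a list of the other edges. Store the forest in dynamic trees and Euler tour trees.

In each component containing terminals, root both representations at a terminal and sort the terminals in tour order. The lowest common ancestors of consecutive terminals include all branching vertices. Their depths determine the compressed tree and its lengths.

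Sampling from $P_f$ is a search by prefix weight. Finally, label the edges of $P_f$ with $f$ and the extraction time, using one path assignment. A non-forest edge stores its label directly and keeps it if it later joins the forest. □

## C. Constructing Thinnings

We first construct a forest with a few marked vertices (Section C.1). We then show how to repair it under deletions (Section C.2), and apply both steps to the kernel (Section C.3).

In this section, all graph sizes, parameters and integer lengths are at most $(nW)^{O(1)}$, and high probability means $1-(nW)^{-a}$. The *size* of a graph is its number of vertices plus its number of edges.

### C.1. Forest Construction

We begin with small graphs. The proof uses multiplicative weights and sets aside the most stretched edges, as in Mądry (2010) and Chen et al. (2022).

**Lemma C.1.** *Let $b\ge4$, and let $C$ be a connected graph with at most $b^2$ vertices, $M$ edges and diameter $\Delta$. In $\tilde O(1+Mb)$ time we can sample a spanning tree $T$ of diameter $O(\Delta)$ and a set $R$ of at most $2M/b$ vertices, such that every edge $f=(u,v)$ satisfies*
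$$\mathbb E\,d_{T/R}(u,v)=O(\log b\log\log b)\,\ell(f).$$

*Proof.* Keep only a shortest edge among parallel edges, and discard edges longer than $\Delta$. This preserves distances. The claim for discarded edges follows from the claim for retained edges and the diameter bound. Let $M'\le b^4$ edges remain; we may assume $M'\ge1$.

Start with $y_f=1$ for every edge, and perform $I=\lceil4b\ln b\rceil$ rounds. In a round, make $c_f=\lceil M'y_f/\|y\|_1\rceil$ copies of each edge $f$, and subdivide each copy at its midpoint. The resulting graph has $O(M')$ edges and diameter at most $2\Delta$.

Apply (T3) and suppress the midpoints. This gives a spanning tree $T$ of $C$ with diameter $O(\Delta)$. Write $\mathrm{str}(f)=d_T(u,v)/\ell(f)$. By the triangle inequality, $\sum_fc_f\,\mathrm{str}(f)\le\beta M'$ for a fixed $\beta=O(\log b\log\log b)$. Hence

$$\sum_f\mathrm{str}(f)\le\beta M',\qquad\sum_fy_f\,\mathrm{str}(f)\le\beta\|y\|_1.$$

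Let $R$ contain the endpoints of the edges with $\mathrm{str}(f)>\beta b$. There are at most $M'/b$ such edges. Set $g_f=0$ for them and $g_f=\mathrm{str}(f)$ for the others, so that $d_{T/R}(u,v)\le g_f\ell(f)$. End the round by multiplying each $y_f$ by $1+g_f/(\beta b)$.

Each round multiplies $\|y\|_1$ by at most $1+1/b$. Since $1+x\ge2^x$ on $[0,1]$, the sum $\Sigma_f$ of the values $g_f$ over all rounds satisfies

$$2^{\Sigma_f/(\beta b)}\le b^4e^{I/b}\le e^{2I/b}.$$

Thus $\Sigma_f/I\le3\beta$. Return the pair $(T,R)$ of a uniformly random round. □

For a general graph, we cut out small cells. They are a local version of the cones of Elkin et al. (2008), formed by random shifts as in Miller et al. (2013) and Becker et al. (2019).

**Lemma C.2.** *Given a graph of size $M$ and $b\ge4$, we can sample a subforest $F$ and a set $R$ of at most $6M/b$ marked vertices, in $\tilde O(Mb)$ time with high probability. For every edge $f=(u,v)$, the distance $d_{F/R}(u,v)$ is always finite, and*
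$$\mathbb E\,d_{F/R}(u,v)=O(\log b\log\log b)\,\ell(f).$$

*Proof.* **Cells.** Put each vertex in $R_0$ independently with probability $1/b$. Let $h(v)=d(v,R_0)$, and compute a shortest-path forest toward $R_0$. Define $\mathcal B(v)=\{x:d(v,x)<h(v)\}$. If $|\mathcal B(v)|>b^2$, then the $b^2$ vertices nearest to $v$, with ties broken in a fixed order, were not sampled. Therefore

$$\Pr[|\mathcal B(v)|>b^2]\le e^{-b}\le1/b.\tag{8}$$

A component that misses $R_0$ forms one cell. For the other components, choose $\vartheta\in[0,1]$ uniformly, set $h_i=(5/4)^{i+\vartheta}$ for $i\in\mathbb Z$, and let

$$V_i=\{v:h_i\le h(v)<h_{i+1}\}.$$

Write $d_i$ for distance in the subgraph induced by $V_i$. An *entry* of $V_i$ is a vertex of $V_i$ whose parent in the shortest-path forest lies outside $V_i$.

Each entry $x$ draws an independent exponential variable $E_x$ of rate $\eta_i=12\ln b/h_i$, and sets $\delta_x=\min\{E_x,h_i/4\}$. A vertex $v\in V_i$ joins the entry $x$ that minimizes

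$$h(x)+d_i(x,v)-\delta_x,\tag{9}$$

with ties broken by a fixed order on entries. The vertices that join one entry form a cell. One run of Dijkstra's algorithm in each $V_i$ computes the cells.

If $v$ joins $x$, so does every vertex on a shortest $x$–$v$ path in $V_i$. Following parents from $v$ leads to an entry for which (9) is at most $h(v)$. Thus

$$d_i(x,v)\le h(v)-h(x)+\delta_x<h_i/2.$$

Each cell of $V_i$ therefore induces a connected graph of diameter less than $h_i$. In particular, the cell of $v$ is contained in $\mathcal B(v)$. This containment also holds in components that miss $R_0$.

**The forest.** Call a cell *bad* if it has more than $b^2$ vertices, or if its entry has $\delta_x=h_i/4$. Apply Lemma C.1 to every other cell. Let $F$ consist of the resulting trees, together with the edge from each such cell's entry, if it has one, to the entry's parent. Each of these parent edges leads to $R_0$ or to a set $V_i$ of smaller index, so $F$ is a forest.

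Let $R$ consist of $R_0$, all vertices of bad cells, and the sets returned by Lemma C.1. An entry has $\delta_x=h_i/4$ with probability $b^{-3}$. By (8) and a union bound over $\mathcal B(v)$, a vertex $v$ lies in a bad cell with probability at most $2/b$. Hence $\mathbb E|R|\le3M/b$.

From an unmarked vertex of $V_i$, a path of length $O(h_i)$ in $F$ leads to the parent of its cell's entry. Repeating this and summing a geometric series gives

$$d_F(v,R)=O(h(v))\tag{10}$$

whenever $h(v)$ is finite. A component missing $R_0$ is either fully marked or spanned by $F$. So $d_{F/R}(u,v)$ is finite for every edge.

**Stretch.** Fix $R_0$ and an edge $(u,v)$ of length $\ell$. Conditioned on any partition that puts $u$ and $v$ in the same cell, the bound follows from Lemma C.1, or from the fact that both are marked. It remains to bound the contribution of the other partitions, for which $h=\max\{h(u),h(v)\}$ is finite.

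If $\ell\ge h/10$, then (10) suffices. Otherwise, $u$ and $v$ lie in different sets $V_i$ with probability at most $\log_{5/4}(h/(h-\ell))=O(\ell/h)$.

Now fix $\vartheta$ such that $u,v\in V_i$. Fix an entry $x$ reachable from $u$ in $V_i$, and fix all shifts except $\delta_x$. Let $\tau$ be the value of $\delta_x$ at which $x$ ties with the best other entry for $u$. (If there is no other entry, $u$ and $v$ share a cell.)

Suppose that $u$ joins $x$, that $\delta_x<h_i/4$, and that $v$ joins another entry. Each value (9) changes by at most $\ell$ between $u$ and $v$. Hence $\tau<h_i/4$ and $\tau\le E_x\le\tau+2\ell$. For such $\tau$, memorylessness gives

$$\Pr[\tau\le E_x\le\tau+2\ell]\le2\eta_i\ell\,\Pr[E_x>\tau]\le2\eta_i\ell\,\Pr[u\text{ joins }x].$$

Average over the other shifts, sum over $x$, and repeat with $u$ and $v$ exchanged. The probability that $u$ and $v$ lie in different cells and are not both marked is at most $4\eta_i\ell=O(\ell\log b/h)$. By (10), the separation events together contribute $O(\ell\log b)$ to the expectation.

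Finally, repeat the whole construction until $|R|\le6M/b$. Each trial succeeds with probability at least $1/2$, so this at most doubles the expectations, and $O(\Lambda)$ trials suffice with high probability. □

### C.2. Repairing the Forest

We use lists of low-priority vertices in balls, in the manner of Cohen (1997) and Thorup & Zwick (2005). As in Baswana et al. (2012), a random choice among equivalent edges keeps the number of changes small.

**Lemma C.3.** *Let $\widehat H$ have size $M$ and at most $n$ vertices. Fix a subforest $F$ and a vertex set $R$ such that $\lambda(f):=\ell(f)+d_{F/R}(u,v)$ is finite for every edge $f=(u,v)$. Let $K\ge2$ and $1\le k\le\Lambda$. Under a fixed deletion sequence, we can maintain a growing set $S$ of edges and a set $X$ of shortcuts. Each shortcut weighs at least the current distance between its endpoints. With high probability:*

1. *After $d$ deletions, $|S|=O(K\Lambda^5)(|R|+d)$.*
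2. *Only $O(K\Lambda^6M/K^k)$ shortcuts are ever created, and none if $K^k>n$.*
3. *The endpoints of every undeleted edge $f\notin F$ are always joined by a walk consisting of undeleted edges of $F\cup S$, of total length $O(k)\lambda(f)$, and at most two shortcuts, each of weight $O(k\log n)\lambda(f)$.*
4. *The total time is $\tilde O(MK)$.*

*Proof.* **Pieces and groups.** Root the trees of $F$ and measure depth by length. For a power of two $\Delta$ and an offset $o\in\{0,1,2\}$, divide the depth axis into half-open intervals at the points $(3i+o)\Delta$, $i\in\mathbb Z$. Remove from $F$ the edges whose endpoints lie in different intervals. The remaining components are the *initial pieces* for $(\Delta,o)$. Each has diameter at most $6\Delta$.

For an edge $f=(u,v)\notin F$, choose $\Delta$ with $\lambda(f)\le\Delta<2\lambda(f)$. The distance $d_{F/R}(u,v)$ is realized by one or two paths of $F$, each shorter than $\Delta$. Each such path is broken by at most one offset. Choose an offset $o$ that breaks neither, and put $f$ in the *group* $(\Delta,o)$. Then either $u$ and $v$ share an initial piece, or each lies in an initial piece that meets $R$.

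There are $O(\Lambda)$ groups, and we treat them separately. Fix one. Deletions of forest edges split its pieces into smaller pieces. Let $\Gamma$ be the unweighted multigraph whose nodes are the current pieces and whose edges are the undeleted edges of the group, including loops.

For a vertex $v$, let $\mathcal B_r(v)$ be the set of vertices in pieces at most $r$ hops from the piece of $v$ in $\Gamma$. Thus $\mathcal B_0(v)$ is the piece of $v$. All these sets only shrink over time.

**Lists.** Give every vertex and edge an independent uniform priority in $[0,1]$. Let $\kappa=cK\Lambda$ for a large constant $c$. Let $\mathcal L_r(v)$ contain the $\kappa$ vertices of lowest priority in $\mathcal B_r(v)$, or all of them if there are fewer. We use two facts about sets that do not depend on the priorities.

(a) *In a decreasing sequence of sets, only $O(\kappa'\Lambda)$ elements are ever among the $\kappa'$ lowest, with high probability, for any $\kappa'\ge1$.* To see this, list the elements in reverse order of removal. The $i$th element can qualify only if it is among the $\kappa'$ lowest of the first $i$. These events are independent and have probabilities $\min\{1,\kappa'/i\}$, so a Chernoff bound applies.

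(b) *If $\emptyset\ne U\subseteq U'$ and $|U'|\le K|U|$, then the lowest element of $U$ is among the $\kappa$ lowest of $U'$, with high probability.* Otherwise those $\kappa$ elements all miss $U$, which has probability at most $(1-1/K)^\kappa$.

We apply these facts polynomially many times, so we may assume that all applications succeed.

**The set $S$.** For $1\le r\le2k+1$ and vertices $v,z$, let $\mathcal E_{r,z}(v)$ be the set of undeleted group edges $(x,y)$ with $x\in\mathcal B_0(v)$ and $z\in\mathcal B_{r-1}(y)$. This set also only shrinks. Whenever $z\in\mathcal L_r(v)\setminus\mathcal B_0(v)$, it is nonempty, and we add its lowest-priority edge to $S$. We enforce this rule initially and after every deletion.

For such an edge $(x,y)$, we have $z\in\mathcal B_{r-1}(y)\subseteq\mathcal B_r(v)$, and hence $z\in\mathcal L_{r-1}(y)$. Crossing a piece costs at most $6\Delta$, and crossing a group edge costs at most $\Delta$. Induction on $r$ gives the following property.

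(∗) *If $r\le2k+1$ and $z\in\mathcal L_r(v)$, then the undeleted edges of $F\cup S$ contain a $v$–$z$ walk of length at most $7(r+1)\Delta$.*

Call a piece *active* if its initial piece meets $R$ or has lost an edge. After $d$ deletions there are at most $|R|+2d$ active pieces. An inactive piece has only loops in $\Gamma$, so it adds nothing to $S$.

Choose one vertex in each currently active piece. Every piece that was ever active contains a chosen vertex, and the rule for $v$ depends only on the piece of $v$. It therefore suffices to count the additions made for chosen vertices. By (a), for fixed $v$ and $r$, only $O(\kappa\Lambda)$ vertices $z$ ever appear in $\mathcal L_r(v)$. For each of them, $\mathcal E_{r,z}(v)$ has only $O(\Lambda)$ different lowest edges over time. Summing over radii and groups proves item 1.

**The set $X$.** If $\widehat H$ has fewer than $K^k$ vertices, we create no shortcuts. Otherwise, call a vertex a *hub* if its priority is at most $c\Lambda/K^k$. With high probability, there are $O(\Lambda M/K^k)$ hubs, and every ball $\mathcal B_r(v)$ with at least $K^k$ vertices contains one, at all times.

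Set $g=4k+2$ and $r^*=g(2\lceil\log n\rceil+1)$. For every hub $x$, every $r\le r^*$ and every $z\in\mathcal L_r(x)\setminus\{x\}$, keep a shortcut $(x,z)$ of weight $7(r^*+1)\Delta$ for as long as $z\in\mathcal L_r(x)$. The pieces of $x$ and $z$ are at most $r^*$ hops apart, so this weight is at least their current distance. By (a), each hub creates $O(r^*\kappa\Lambda)=O(K\Lambda^4)$ shortcuts per group. This proves item 2.

**Replacement walks.** Let $f=(u,v)$ be an undeleted edge of the group. For every $r$,

$$\mathcal B_r(u)\subseteq\mathcal B_{r+1}(v)\subseteq\mathcal B_{r+2}(u).$$

Suppose first that $|\mathcal B_{r+2}(u)|\le K|\mathcal B_r(u)|$ for some $r\in\{0,2,\dots,2k-2\}$. By (b), the lowest vertex of $\mathcal B_r(u)$ belongs to both $\mathcal L_r(u)$ and $\mathcal L_{r+1}(v)$. Applying (∗) twice gives a walk of length $O(k\Delta)$ with no shortcuts.

Otherwise $|\mathcal B_{2k}(u)|>K^k$. The lowest vertex $x$ of $\mathcal B_{2k}(u)$ and the lowest vertex $y$ of $\mathcal B_{2k+1}(v)$ are then hubs. By (∗), there are walks of length $O(k\Delta)$ from $u$ to $x$ and from $v$ to $y$. The pieces of $x$ and $y$ are at most $g$ hops apart.

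Since there are at most $n$ vertices, some $r\in\{0,2g,\dots,2g\lceil\log n\rceil\}$ satisfies $|\mathcal B_{r+2g}(x)|\le2|\mathcal B_r(x)|$. We also have

$$\mathcal B_r(x)\subseteq\mathcal B_{r+g}(y)\subseteq\mathcal B_{r+2g}(x).$$

By (b), the lowest vertex $z$ of $\mathcal B_r(x)$ belongs to both $\mathcal L_r(x)$ and $\mathcal L_{r+g}(y)$. As $r+g\le r^*$, at most two shortcuts connect $x$ to $y$ through $z$. Since $\Delta<2\lambda(f)$, item 3 follows.

**Running time.** The lists depend only on the piece of a vertex, so we store them once per piece. For each piece $P$ and each $r\le r^*$, keep a search tree of candidates ordered by priority.

For $r=0$, the candidates are the vertices of $P$. For $r\ge1$, they are the members of $\mathcal L_{r-1}(P)$ and of $\mathcal L_{r-1}(y)$, over all undeleted group edges $(x,y)$ with $x\in P$. The $\kappa$ lowest distinct candidates form $\mathcal L_r(P)$. With each candidate, keep a heap of the edges that supply it. For $z\in\mathcal L_r(P)$, these edges are exactly $\mathcal E_{r,z}(P)$.

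When a piece splits, search its two parts in parallel to find the smaller one, counting vertices and incident group edges. Move the smaller part's data to a new piece. Each vertex and edge endpoint moves $O(\Lambda)$ times, at cost $\tilde O(\kappa r^*)$ per move.

After each deletion, process the radii in increasing order and pass only the net changes of each list to the incident edges. By (a), the list supplied by a fixed edge endpoint at a fixed radius changes $O(\kappa\Lambda)$ times. Each change costs $\tilde O(1)$. Every piece also stores its hubs, so maintaining $X$ costs $\tilde O(1)$ per shortcut change. Since $\kappa r^*=\tilde O(K)$ and there are $O(\Lambda)$ groups, item 4 follows. □

### C.3. Proof of Lemma 3.2

Extract the kernel $\widehat H$ by Lemma B.1. It has size $M\le9\mu$. Sample $(F,R)$ by Lemma C.2, and start Lemma C.3 with fresh priorities. Independently, choose an edge $e_f$ on each path $P_f$, taking $e$ with probability $w(e)/\ell(f)$. Set

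$$Y=\{e_f:f\notin F\}.$$

Every cycle of $H$ contains the whole path of some $f\notin F$, so $H\setminus Y$ is a forest.

Release $e_f$ when $f$ enters $S$. When a path $P_f$ first loses an edge, delete $f$ from the kernel, and release $e_f$ if it still exists and is withheld. Other deletions need no action. Use the shortcuts of Lemma C.3. Their weights are valid, because every undeleted kernel edge represents an intact path of $H$.

After $d$ deletions, the number of released edges is at most

$$d+|S|=O(K\Lambda^5)(d+\mu/b)\le\nu(d+\mu/b).$$

The number of shortcuts is $O(K\Lambda^6\mu/K^k)\le\nu\mu/K^k$. The running time follows from Lemmas B.1, C.2 and C.3. This proves items 1–3.

For item 4, fix a time and a current edge $e$. If $e$ lies on no kernel path, it is never withheld, and we take $\lambda_e=w(e)$. If $e\in P_f$, define

$$\lambda_e=w(e)+\mathbf 1[e=e_f]\cdot c'k\,\lambda(f)$$

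for a large constant $c'$. If $e$ is not withheld, it is its own walk.

If $e$ is withheld, then $e=e_f$ and the kernel edge $f\notin F$ is undeleted. Follow $P_f$ from one endpoint of $e$ to the corresponding endpoint of $f$, take the walk from Lemma C.3, and return along the other part of $P_f$. Every undeleted edge of $F\cup S$ has its entire path in $H\setminus Y$, so this is a walk in $(H\setminus Y)\cup X$. Its edges from $H$ weigh at most $\lambda_e$ in total, and its shortcuts weigh at most $\lambda_e\log n$.

Finally, $e_f$ is independent of $(F,R)$, so Lemma C.2 gives

$$\mathbb E\lambda_e=w(e)+\frac{w(e)}{\ell(f)}\,c'k\,\mathbb E\lambda(f)=O(k\log b\log\log b)\,w(e).\qquad\square$$
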